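\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\Ind}{\mathbb I}
\newcommand{\pl}{\mathrm{pl}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\begin{center}
{\LARGE\bfseries Doing Good Is Hard to Beat: Approximation Thresholds for Wasserstein-Robust Product Line Design\par}
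\vspace{0.8em}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\par\smallskip

\textbf{Problem definition.}
A firm selects a product line from candidates with given prices in $[1,\rho]$. It maximizes worst-case revenue over an $\ell_1$-Wasserstein ball of utility distributions. \citet{liu2026} showed that this objective rewards buyers' welfare. We ask how well any efficient algorithm can solve the problem, and whether it can do better than pursuing welfare.

\textbf{Methodology/results.}
We study the approximation threshold, the best worst-case ratio attainable in polynomial time, for every fixed $\rho$ and an empirical nominal distribution, assuming $\mathrm P\ne\mathrm{NP}$. Without a cardinality constraint, the threshold is exactly $\rho$, and the welfare-maximizing line attains it. The threshold of the nominal problem is exactly $1+\ln\rho$. If the benchmark is the optimum at $\kappa$ times the radius, the threshold is an explicit function of order $\rho^{1/\lfloor\kappa\rfloor}$, attained by a revenue-ordered line. With a cardinality constraint, we give a linear programming algorithm that is optimal up to an arbitrarily small slack in the ratio and in $\kappa$. In that case no constant ratio is possible for $\kappa<e/(e-1)$, and for larger $\kappa$ the threshold has order $\rho^{1/\lfloor\kappa-1/(e-1)\rfloor}$.

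\textbf{Managerial implications.}
When preferences are arbitrary and the line length is unrestricted, no efficient method has a better worst-case guarantee for robust revenue than offering what customers like best. Robustness makes a wide price range far more costly to plan for. A firm that can randomize its price floor recovers the nominal ratio $1+\ln\rho$.

\smallskip
{\small\noindent\textbf{Keywords:} Product Line Design, Distributionally Robust Optimization, Buyers' Welfare, Hardness of Approximation.\par}

\section{Introduction}\label{sec:intro}

Product line design (PLD) asks which candidate variants a firm should offer when each customer takes the available alternative that she likes best \citep{green1985}. Two objectives have long been used. Buyers' welfare is the simpler one, because adding a product never lowers it. Revenue is harder, because a cheap product that wins one customer can draw another away from an expensive product.

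\citet{liu2026} connected the two objectives. They maximize worst-case revenue over a Wasserstein ball of utility distributions and find that buyers' welfare appears in the dual objective. They solve the unconstrained problem efficiently for a logit nominal. For an empirical nominal, which can approximate any random utility maximization (RUM) model, they use branch and bound. This leaves two questions. How good a guide to robust revenue is welfare? And does the pull toward welfare make the robust problem easier than the nominal one?

We answer both questions in the worst case. Let prices lie in $[1,\rho]$, and let every subset of the candidates be feasible. A welfare-maximizing line earns at least a $1/\rho$ fraction of the optimal robust revenue, and no polynomial-time algorithm guarantees a larger fraction unless $\mathrm P=\mathrm{NP}$. For the nominal problem, the best fraction is exactly $1/(1+\ln\rho)$. Welfare maximization is thus an optimal algorithm for the robust problem, and that problem is much harder to approximate than the nominal one.

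A market with two segments shows why. Budget customers can be sold a product at price $1$, and premium customers one at price $\rho$. Under the best line, the segments contribute equal revenue and equal welfare, and the adversary can afford to drive away one segment. That line keeps half of its revenue. Suppose now that it is computationally hard to serve budget customers without also tempting premium customers to trade down. If the firm abandons the budget segment, the adversary removes the premium segment and nothing remains. If the firm serves the budget segment, the adversary removes it, and the premium customers who remain pay $1$ instead of $\rho$.

Since a radius is rarely known precisely, we also compare an algorithm's line at radius $\epsilon$ with the optimum at a larger radius $\kappa\epsilon$. The gap survives this relaxation. It shrinks in steps, with the exponent of $\rho$ falling from $1$ to $1/2$ to $1/3$ as $\kappa$ reaches $2$ and then $3$.

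\subsection{Main Contributions}

Table~\ref{tab:main} collects the thresholds. Our contributions are the following.

\begin{itemize}
\item \textbf{The exact threshold without a cardinality constraint.} We give a formula $C(\rho,\kappa)$ in terms of a delayed exponential function. The best revenue-ordered line attains this ratio for every nominal distribution with a finite mean. For an empirical nominal, attaining any smaller ratio is NP-hard (Theorem~\ref{thm:main}). The two extreme cases are the optimality of welfare maximization and the exact threshold $1+\ln\rho$ for ordinary assortment optimization.

\item \textbf{An optimal algorithm with a cardinality constraint.} For an empirical nominal, Price-Band Rounding (PBR) solves a linear program for capped welfare, rescales each price band by one number, and rounds independently. We convert every bad example for this procedure into an NP-hardness result. PBR is therefore optimal up to an arbitrarily small slack in the ratio and in $\kappa$ (Theorem~\ref{thm:card}). We have no closed form for its ratio, but we determine its order in $\rho$. In the nominal case, the cardinality constraint adds at most $4/(e-1)$ to the threshold.

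\item \textbf{A computational reason to randomize.} If an unconstrained firm may draw its line at random, and the adversary does not see the draw, the threshold of the robust problem falls from $\rho$ to $1+\ln\rho$ (Proposition~\ref{prop:random}).
\end{itemize}

\begin{table}[htbp]
\centering
\caption{Approximation thresholds for an empirical nominal, assuming $\mathrm P\ne\mathrm{NP}$. The constants $\rho>1$ and $\kappa\ge1$ are fixed and rational. Orders refer to $\rho\to\infty$.}\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Problem & No constraint & Cardinality constraint\\
\midrule
Nominal & $1+\ln\rho$ & between $1+\ln\rho$ and $1+\ln\rho+\frac4{e-1}$\\[2pt]
Robust, $\kappa=1$ & $\rho$ & no constant ratio\\[2pt]
Robust, $\kappa<\frac e{e-1}$ & $C(\rho,\kappa)=\Theta(\rho)$ & no constant ratio\\[2pt]
Robust, $\kappa>\frac e{e-1}$ & $C(\rho,\kappa)=\Theta(\rho^{1/\lfloor\kappa\rfloor})$ & $\Theta(\rho^{1/\lfloor\kappa-1/(e-1)\rfloor})$\\
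\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

In structured choice models, robustness often costs little computationally. Revenue-ordered assortments are optimal under the multinomial logit model \citep{talluri2004}, and they remain optimal when its parameters are uncertain \citep{rusmevichientong2012}. \citet{desir2024} give efficient algorithms for a robust Markov chain model, and \citet{lu2026} study how to learn robust assortments from observational data. For first-choice models, \citet{bertsimas2017,bertsimas2019} develop robust formulations and integer programming methods. \citet{wang2024} show that randomization can raise worst-case revenue. The benefit of randomization that we identify concerns computation.

\citet{liu2026} is our starting point. We use their model, their dual formula, and their observation that the multiplier has polynomially many breakpoints. Their algorithm certifies near-optimality but has no polynomial time bound, and they do not study polynomial-time approximation.

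The closest results on approximation concern the nominal, unconstrained problem. \citet{aouad2018} show that revenue-ordered assortments have ratio $O(\log\rho)$ under ranking preferences, and that ratio $O(\log^{1-\delta}\rho)$ is NP-hard when $\rho$ is part of the input. \citet{berbeglia2020} prove the guarantee $1+\ln\rho$ for all regular choice models and show that their analysis of this heuristic is tight. \citet{gallego2021} give related bounds for pricing. Our work differs from these in three respects. First, our hardness bound equals $1+\ln\rho$ at every fixed $\rho$. Second, we treat the robust objective, for which logarithmic guarantees fail. Third, we obtain an optimal algorithm under a cardinality constraint. To our knowledge, the hardness bounds that match these algorithms were not previously known.

Several tools come from earlier work. Hard instances with a ladder of equal-revenue customer classes appear in \citet{aouad2018}. One level of our ladder is essentially the hardness of learning disjunctions with noise, due to \citet{feldman2009}. The colorings in our cardinality reduction adapt the partition systems of \citet{feige1998}, and the padding in Lemma~\ref{lem:lc} follows \citet{feigekilian2000} and \citet{moshkovitz2014}. The idea of converting a rounding gap into hardness is familiar from \citet{raghavendra2008}, who assumes the Unique Games Conjecture, and from work on concave coverage \citep{barman2021}. Revenue is neither monotone nor submodular, so the coverage results do not apply directly. Our linear program is the location relaxation of \citet{cornuejols1977}.

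\subsection{Organization}

Section~\ref{sec:model} states the model. Section~\ref{sec:free} treats the unconstrained problem, and Section~\ref{sec:card} treats the cardinality constraint. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{The Distributionally Robust Optimization Model}\label{sec:model}

The candidate set is $\cA=\{1,\ldots,A\}$. Product $i$ has a given price $r_i\in[1,\rho]$, which is also its unit revenue. The outside option has index $0$ and $r_0=0$. The feasible family $\mathcal L$ is either all subsets of $\cA$ or all subsets of size at most $p$, where $p\le A$ is part of the input.

A customer has a utility vector $\boldsymbol U=(U_0,\ldots,U_A)$, and we write $u_i=U_i-U_0$. Offered a line $\cS$, she chooses an alternative of highest utility in $\cS\cup\{0\}$, with ties going to the lowest price. Let $r_{\cS}$ be the price she pays, and let $w_{\cS}=\max_{i\in\cS\cup\{0\}}u_i$ be her surplus. The nominal distribution $Q$ of $\boldsymbol U$ has a finite mean. Buyers' welfare is $\E_Q[w_{\cS}]$.

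The robust revenue $R_\epsilon(\cS)$ is the infimum of $\E_P[r_{\cS}]$ over all distributions $P$ on $\mathbb R^{A+1}$ within type-1 Wasserstein distance $\epsilon$ of $Q$, with ground norm $\ell_1$. Write $V_\epsilon=\max_{\cS\in\mathcal L}R_\epsilon(\cS)$. For $\lambda\ge0$, define
\[
\phi_{\cS,\lambda}=\min_{i\in\cS\cup\{0\}}\{r_i+\lambda(w_{\cS}-u_i)\},
\qquad G(\cS,\lambda)=\E_Q[\phi_{\cS,\lambda}].
\]
Proposition~1 of \citet{liu2026} states that, for $\epsilon>0$,
\begin{equation}\label{eq:dual}
R_\epsilon(\cS)=\sup_{\lambda\ge0}\{G(\cS,\lambda)-\lambda\epsilon\}.
\end{equation}
The formula also holds in the \emph{nominal problem} $\epsilon=0$, because $\phi_{\cS,\lambda}$ increases to $r_{\cS}$ as $\lambda\to\infty$.

An instance is \emph{empirical} if $Q$ is uniform on $N$ listed vectors, with repetitions allowed, and all data are rational. We then write $u_{ni}$ for the value of $u_i$ in the $n$th vector.

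\begin{lemma}[Properties of the dual integrand]\label{lem:basic}
The following hold for every utility vector and every $\lambda\ge0$.
\begin{enumerate}
\item[(a)] If all prices in $\cS$ are at least $\tau$, then $\min\{\tau,\lambda w_{\cS}\}\le\phi_{\cS,\lambda}\le\min\{r_{\cS},\lambda w_{\cS}\}$.
\item[(b)] $\phi_{\cS,\lambda}=\lambda w_{\cS}-\max_{i\in\cS\cup\{0\}}(\lambda u_i-r_i)$. Hence $\phi_{\cS,\lambda}$ depends only on the highest positive $u_i$ offered at each price.
\item[(c)] Let $\cS$ and $\cS'$ contain each product $i$ independently with probabilities $q_i$ and $q_i'\in[\theta q_i,q_i]$, respectively, where $0<\theta\le1$. Then $\E[\phi_{\cS',\lambda}]\ge\theta\,\E[\phi_{\cS,\lambda}]$.
\end{enumerate}
Moreover, in an empirical instance, let $\Lambda$ consist of $0$ and all positive ratios $(r_i-r_j)/(u_{ni}-u_{nj})$ with $i,j\in\cA\cup\{0\}$. The supremum in \eqref{eq:dual} is attained in $\Lambda$, and this remains true if $G$ is averaged over a random line.
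\end{lemma}

In particular, $R_\epsilon(\cS)$ can be computed in polynomial time in an empirical instance. Throughout, $\rho>1$ and $\kappa\ge1$ are fixed rational constants, and algorithms are deterministic.

\begin{definition}[Approximation]
An algorithm is a \emph{$(c,\kappa)$-approximation} if, for every instance and radius $\epsilon$, it returns $\cS\in\mathcal L$ with $c\,R_\epsilon(\cS)\ge V_{\kappa\epsilon}$. The \emph{threshold} at $\kappa$ is the infimum of the ratios $c$ attainable in polynomial time on empirical instances.
\end{definition}

The case $\kappa=1$ is ordinary approximation. In the nominal problem, $\kappa$ plays no role.

\section{Approximation without a Cardinality Constraint}\label{sec:free}

In this section every line is feasible. The \emph{revenue-ordered line} with price floor $\tau$ is $\cA_\tau=\{i:r_i\ge\tau\}$. It maximizes buyers' welfare among the lines that respect the floor. There are at most $A$ nonempty lines of this form, so in an empirical instance the best one is found in polynomial time.

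\subsection{The Exact Threshold}

For $d\ge0$, the delayed exponential function is
\[
\Exp_d(s)=1+\sum_{j\ge1}\frac{(s-(j-1)d)_+^{\,j}}{j!}.
\]
It equals $1$ for $s\le0$, and termwise integration gives
\begin{equation}\label{eq:delay}
\Exp_d(s)=1+\int_0^s\Exp_d(t-d)\,dt\qquad(s\ge0).
\end{equation}
Let $\Log_d:[1,\infty)\to[0,\infty)$ be its inverse on $s\ge0$, so that $\Log_0=\ln$. Define
\begin{equation}\label{eq:C}
C(\rho,\kappa)=1+\sup_{d\ge0}\bigl\{\Log_d(\rho)-(\kappa-1)d\bigr\}.
\end{equation}

\begin{theorem}[Exact threshold]\label{thm:main}
Suppose that prices lie in $[1,\rho]$ and there is no cardinality constraint.
\begin{enumerate}
\item[(a)] For every nominal distribution with a finite mean and every $\epsilon\ge0$,
\[
V_{\kappa\epsilon}\le C(\rho,\kappa)\,\max_\tau R_\epsilon(\cA_\tau).
\]
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(c,\kappa)$-approximation for empirical instances with $c<C(\rho,\kappa)$. This holds even if the radius is required to be positive.
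\end{enumerate}
\end{theorem}

The delay in \eqref{eq:delay} comes from the adversary. In the worst instances, it removes the buyers whose intended purchases lie just above the floor. The floor then earns revenue only from buyers who are farther up the price range.

\begin{proposition}[Values of the threshold]\label{prop:values}
We have $C(\rho,1)=\rho$, and $C(\rho,\kappa)=1+\ln\rho$ whenever $\kappa\ge1+\ln\rho$. For fixed $\kappa$ and $m=\lfloor\kappa\rfloor$,
\[
C(\rho,\kappa)\sim(m+1-\kappa)\,(m!\,\rho)^{1/m}\qquad\text{as }\rho\to\infty.
\]
\end{proposition}

Thus the threshold is linear in $\rho$ for every $\kappa<2$, and it is asymptotic to $\sqrt{2\rho}$ at $\kappa=2$. No constant $\kappa$ makes it logarithmic.

\subsection{The Hard Instances}

Part (b) of Theorem~\ref{thm:main} rests on a ladder of $K$ customer classes. Class $k$ is meant to buy at price $\tau_k$, and all classes contribute equally to revenue and to welfare. The radius allows the adversary to remove $J$ classes.

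\begin{lemma}[Ladder reduction]\label{lem:ladder}
Fix rational prices $\rho\ge\tau_1\ge\cdots\ge\tau_K\ge1$, an integer $J\ge0$, and $\delta>0$. Put
\[
H=\sum_{k=1}^K\frac1{\tau_k},\qquad M=\max_{k\le K}\ \tau_k\sum_{j\le k-J}\frac1{\tau_j}.
\]
It is NP-hard to distinguish the following two cases for an unconstrained empirical instance that uses only these prices.
\begin{itemize}
\item[] \emph{Yes:} some line has $G(\cS,1)\ge K/H-\delta$.
\item[] \emph{No:} every line has $R_{J/H}(\cS)\le M/H+\delta$.
\end{itemize}
\end{lemma}

In the first case, almost every customer pays her intended price. In the second, no line does appreciably better than a price floor at which all buyers trade down. The lemma also explains the steps in Proposition~\ref{prop:values}. With $J=1$, the benchmark loses $\kappa$ classes, so the ladder needs $\lfloor\kappa\rfloor+1$ of them. Their prices can be spaced by a factor $\rho^{1/\lfloor\kappa\rfloor}$.

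\begin{remark}[Ties]
The instances in Lemma~\ref{lem:ladder} contain utility ties, but the tie rule is not essential. Add $j\zeta$ to each positive utility at price level $j$, for a small $\zeta>0$. Cheaper levels are then strictly preferred, and nominal revenue is unchanged. By Lemma~\ref{lem:basic}(b), $G(\cS,\lambda)$ changes by at most $\lambda K\zeta$, and only $\lambda\le\rho/\epsilon$ matters when $\epsilon>0$.
\end{remark}

\subsection{Welfare, Nominal Revenue, and Randomization}

\begin{corollary}[Optimality of welfare maximization]\label{cor:welfare}
Without a cardinality constraint, every welfare-maximizing line $\cS$ satisfies $R_\epsilon(\cS)\ge V_\epsilon/\rho$ for all $\epsilon\ge0$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(c,1)$-approximation with $c<\rho$, even for empirical instances whose only prices are $1$ and $\rho$.
\end{corollary}

\begin{corollary}[The nominal threshold]\label{cor:nominal}
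Unless $\mathrm P=\mathrm{NP}$, the threshold of the unconstrained nominal problem is exactly $1+\ln\rho$.
\end{corollary}

The upper bound in Corollary~\ref{cor:nominal} is that of \citet{berbeglia2020}. The matching hardness bound is the new part.

Now let the firm commit to a lottery over lines. Its robust revenue is $\inf_P\E_{\cS}\E_P[r_{\cS}]$, where $P$ ranges over the same ball and cannot depend on the draw. The \emph{random floor} offers $\cA_\tau$, where $\tau=1$ with probability $1/(1+\ln\rho)$ and $\tau$ has density $1/(\tau(1+\ln\rho))$ on $(1,\rho]$. This is the averaging distribution behind the nominal guarantee.

\begin{proposition}[Randomized lines]\label{prop:random}
Without a cardinality constraint, the random floor earns at least a $1/(1+\ln\rho)$ fraction of the robust revenue of every lottery, at every radius. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that lists a lottery explicitly guarantees a larger fraction on empirical instances with positive radius.
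\end{proposition}

\section{Computational Algorithm under a Cardinality Constraint}\label{sec:card}

We now take $\mathcal L=\{\cS:|\cS|\le p\}$ and an empirical nominal. This is the problem that \citet{liu2026} solve by branch and bound. The firm must now decide how to divide its capacity among price levels, in addition to which levels to use.

\subsection{Templates and the Rounding Gap}

A template is a small market in which we compare a perfectly coordinated supply of products with an independent one.

\begin{definition}[Template]
A \emph{template} consists of the following rational data.
\begin{itemize}
\item Levels $k=1,\ldots,K$, with prices $\tau_k\in[1,\rho]$ and capacity shares $b_k>0$ that sum to one.
\item A probability distribution on finitely many customer types.
\item For each type, a finite set of \emph{slots}. Slot $s$ has a level $k(s)$, a utility $u_s>0$, an intensity $\beta_s>0$, and a weight $y_s\in[0,\beta_s]$. The weights of each type sum to at most one.
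\end{itemize}
\end{definition}

An \emph{active} slot acts as an offered product with price $\tau_{k(s)}$ and utility $u_s$. In the \emph{planted} outcome, at most one slot is active, and it is $s$ with probability $y_s$. The expected dual integrand is
\[
G^{\pl}(\lambda)=\E\sum_sy_s\min\{\tau_{k(s)},\lambda u_s\},
\]
where the expectation is over types. In the outcome \emph{scaled by} $\xi\in\mathbb R_+^K$, slots are active independently with probabilities $1-\exp(-\xi_{k(s)}\beta_s)$. Let $G^\xi(\lambda)$ be its expected dual integrand. Define $R^{\pl}_\epsilon$ and $R^\xi_\epsilon$ from these functions as in \eqref{eq:dual}. The scalings that respect capacity form the set $\Xi=\{\xi\ge0:\sum_kb_k\xi_k\le1\}$.

The \emph{rounding gap} $\Gamma(\rho,\kappa)$ is the least $c\ge1$ such that
\begin{equation}\label{eq:Gamma}
R^{\pl}_{\kappa\epsilon}\le c\,\max_{\xi\in\Xi}R^\xi_\epsilon
\end{equation}
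for all templates and all rational $\epsilon\ge0$. It is infinite if there is no such $c$. Let $\Gamma_0(\rho)$ be the same quantity with $\epsilon=0$ only.

\begin{proposition}[Size of the rounding gap]\label{prop:gap}
If $\kappa<e/(e-1)$, then $\Gamma(\rho,\kappa)=\infty$. Otherwise $\Gamma(\rho,\kappa)\le2\rho$ and, with $m=\lfloor\kappa-\frac1{e-1}\rfloor$,
\[
\Bigl(1-\frac1e\Bigr)\Bigl(m+\frac e{e-1}-\kappa\Bigr)\bigl(\rho^{1/m}-1\bigr)
\le\Gamma(\rho,\kappa)\le\Bigl(m+\frac1{e-1}\Bigr)\rho^{1/m}.
\]
In the nominal case, $\Gamma_0(\rho)\le\min\{2\rho,\ 1+\ln\rho+\frac4{e-1}\}$.
\end{proposition}

\subsection{Price-Band Rounding (PBR)}

For a multiplier $\lambda$, consider the linear program
\begin{equation}\label{eq:lp}
\max_{x,y\ge0}\ \frac1N\sum_{n,i}y_{ni}\min\{r_i,\lambda(u_{ni})_+\}
\quad\text{s.t.}\quad y_{ni}\le x_i,\quad\sum_iy_{ni}\le1,\quad\sum_ix_i=p.
\end{equation}
Up to the factor $\lambda$, its objective is buyers' welfare with each surplus capped at $r_i/\lambda$. It ignores cannibalization. Algorithm~\ref{alg:pbr} corrects for this by searching over the capacity $t_k$ given to each price band.

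\begin{algorithm}[H]
\caption{Price-Band Rounding (PBR)}\label{alg:pbr}
{\small
\begin{algorithmic}[1]
\Require An empirical instance, $p$, $\epsilon$, $\kappa$, and a small rational $\eta>0$; put $\theta=(1-\eta)^4$
\State If $p<\rho/\eta^3$, return an optimal line found by enumeration
\State Round each price down to a power of $1+\eta$; use these prices below, including in $\Lambda$
\State Solve \eqref{eq:lp} for each $\lambda\in\Lambda$; keep the solution $(x,y)$ whose value minus $\lambda\kappa\epsilon/\theta$ is largest
\State Let $L\ge0$ be that difference; if $L=0$, return $\emptyset$
\State Group products of equal price into bands; let bands $1,\ldots,K$ be those with positive $x$-mass $X_k$
\State Let $\mathcal G$ consist of $0$ and the numbers $p(1-\eta)^j$, $j\ge1$, that are at least $\eta L/(2K\rho^2)$
\For{each $t\in\mathcal G^K$ with $\sum_kt_k\le(1-\eta)p$ and each $\lambda\in\Lambda$}
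\State Put $\bar q_i=1-\exp(-t_kx_i/X_k)$ for $i$ in band $k$, and $\bar q_i=0$ for all other $i$
\State Choose rational $q_i\in[(1-\eta)\bar q_i,\bar q_i]$; let $\widetilde{\cS}$ contain each $i$ independently with probability $q_i$
\State By conditional expectations, find a feasible $\cS$ with $G(\cS,\lambda)\ge\E[G(\widetilde{\cS},\lambda)\Ind\{|\widetilde{\cS}|\le p\}]$
\EndFor
\State \Return the line found with the largest $R_\epsilon$
\end{algorithmic}}
\end{algorithm}

\subsection{Optimality Guarantee}

PBR chooses only one scaling factor per band. The next result shows that this costs nothing in the worst case. Every template can be expanded into hard instances in which either some line matches the planted outcome, or no line beats the scaled outcomes.

\begin{proposition}[From templates to hard instances]\label{prop:reduction}
Fix a template and $\delta>0$. It is NP-hard to distinguish the following two cases for a cardinality-constrained empirical instance that uses only the template's prices.
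\begin{itemize}
\item[] \emph{Yes:} some feasible line has $G(\cS,\lambda)\ge G^{\pl}(\lambda)-\delta$ for all $\lambda\ge0$.
\item[] \emph{No:} every feasible line has $G(\cS,\lambda)\le\max_{\xi\in\Xi}G^\xi(\lambda)+\delta$ for all $\lambda\ge0$.
\end{itemize}
\end{proposition}

\begin{theorem}[Optimality of PBR]\label{thm:card}
Consider cardinality-constrained empirical instances with prices in $[1,\rho]$, and write $\Gamma=\Gamma(\rho,\kappa)$.
\begin{enumerate}
\item[(a)] If $\Gamma<\infty$, then for every fixed $\delta>0$, PBR with a small enough $\eta$ is a polynomial-time $((1+\delta)\Gamma,(1+\delta)\kappa)$-approximation.
\item[(b)] Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(c,\kappa)$-approximation with $c<\Gamma$.
\end{enumerate}
Both statements hold for the nominal problem with $\Gamma_0(\rho)$ in place of $\Gamma$.
\end{theorem}

The degree of the polynomial in (a) depends on $\rho$ and $\delta$. The theorem identifies the best possible guarantee, and we make no claim about practical speed.

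\begin{corollary}[Thresholds under a cardinality constraint]\label{cor:card}
Suppose $\mathrm P\ne\mathrm{NP}$. For $\kappa<e/(e-1)$, no constant ratio is attainable in polynomial time. For rational $\kappa>e/(e-1)$, the threshold is $\Theta(\rho^{1/\lfloor\kappa-1/(e-1)\rfloor})$ as $\rho\to\infty$. The nominal threshold equals $\Gamma_0(\rho)$ and lies in $[1+\ln\rho,\ 1+\ln\rho+\frac4{e-1}]$.
\end{corollary}

For comparison, the usual analysis of a price floor followed by greedy coverage gives the nominal ratio $\frac e{e-1}(1+\ln\rho)$. Corollary~\ref{cor:card} replaces this multiplicative cost of capacity by an additive one.

\section{Conclusion}\label{sec:conclusion}

We studied how well Wasserstein-robust PLD with an empirical nominal and a fixed price range can be approximated, assuming $\mathrm P\ne\mathrm{NP}$. Without a cardinality constraint, welfare maximization has the best possible ratio, which is $\rho$. Against a benchmark with a larger radius, it is best to maximize welfare above a price floor. With a cardinality constraint, rounding a linear program for capped welfare is best up to an arbitrarily small slack. These are worst-case statements, and they do not prevent better performance on structured data.

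Three questions remain. The first is a closed form for $\Gamma(\rho,\kappa)$, even in the nominal case. The second is the robust threshold when prices are decision variables. The third is how the thresholds change when utilities are linear in a small number of attributes.

\appendix
\section*{Appendix}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\theHequation}{EC.\arabic{equation}}

\section{The Label Cover Problem}\label{app:lc}

A Label Cover instance is a bipartite multigraph with sides $\cV$ and $\mathcal Z$, regular on each side. It has finite label sets $\Sigma$ for $\cV$ and $\Sigma'$ for $\mathcal Z$, and a map $\pi_\omega:\Sigma\to\Sigma'$ for each edge $\omega$. A labeling of the vertices satisfies $\omega=(v,z)$ if $\pi_\omega$ sends the label of $v$ to the label of $z$.

We use the following consequence of the PCP theorem and parallel repetition \citep{arora1998,raz1998}; see \citet{feige1998} for regularity. For every $\sigma>0$, there are label sets of constant size for which it is NP-hard to distinguish \emph{Yes} instances, in which some labeling satisfies every edge, from \emph{No} instances, in which no labeling satisfies more than a $\sigma$ fraction of the edges.

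\begin{lemma}[Sampling property]\label{lem:lc}
The hardness statement remains true if we also require that, for a uniformly random edge $(v,z)$ and every $f:\cV\to[0,1]$, the variance of $\E[f(v)\mid z]$ is at most $\sigma$.
\end{lemma}

\begin{proof}
Let $h=\lceil1/\sigma\rceil$, and replace $\cV$ by $\cV^h$ and $\Sigma$ by $\Sigma^h$. For each index $j\le h$, each old edge $\omega=(v,z)$, and each tuple with $j$th entry $v$, join the tuple to $z$. The new map applies $\pi_\omega$ to the $j$th label. This multigraph is regular on each side, and a perfect labeling extends to it. Fixing $j$ and the other entries turns a new labeling into an old one, so No instances remain No instances.

For $f:\cV^h\to[0,1]$, put $f_j(v)=\E[f\mid v_j=v]-\E f$. The functions $f_j(v_j)$ are orthogonal projections of $f-\E f$ onto mutually orthogonal subspaces, so $\sum_j\E f_j^2\le1$. We have $\E[f\mid z]-\E f=h^{-1}\sum_j\E[f_j(v)\mid z]$, where $(v,z)$ on the right is an old edge. By Jensen's inequality, its second moment is at most $h^{-1}\sum_j\E f_j^2\le\sigma$.
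\end{proof}

In both reductions below, a customer is generated by a constant number of random choices. Each choice is uniform on a set of polynomial size or has fixed rational probabilities. The resulting distribution is therefore empirical, with polynomially many vectors. We always set $U_0=0$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

In the minimum defining $\phi_{\cS,\lambda}$, the outside option contributes $\lambda w_{\cS}$ and the chosen alternative contributes $r_{\cS}$. Every product contributes at least its price. This proves (a). Part (b) is a rearrangement of the definition.

For (c), obtain $\cS'$ from $\cS$ by keeping each product independently with probability $q_i'/q_i$. The alternative chosen from $\cS$ survives with probability at least $\theta$. When it does, the surplus is unchanged and the minimum is over fewer terms, so $\phi_{\cS',\lambda}\ge\phi_{\cS,\lambda}$. Otherwise $\phi_{\cS',\lambda}\ge0$.

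Finally, each function $\lambda\mapsto\phi_{\cS,\lambda}$ is piecewise linear with breakpoints in $\Lambda$. It is bounded, so it is constant after the last breakpoint. Averages of such functions have the same properties. \qed

\subsection{Proof of Lemma~\ref{lem:ladder}}

Take an integer $D\ge K\rho/\delta$ and a Label Cover instance with $\sigma=D^{-2}$.

\emph{Construction.} For each level $k\le K$, vertex $v\in\cV$, and label $\alpha\in\Sigma$, create a product $(k,v,\alpha)$ with price $\tau_k$. There are two kinds of random lists at level $k$.
\begin{itemize}
\item A \emph{target list} picks $v$ uniformly and contains $(k,v,\alpha)$ for all $\alpha$.
\item A \emph{decoy list} picks $z$ uniformly and marks each label in $\Sigma'$ independently with probability $1/D$. It contains $(k,v,\alpha)$ if $\pi_\omega(\alpha)$ is marked for some edge $\omega=(v,z)$.
\end{itemize}
A customer belongs to class $k$ with probability $1/(H\tau_k)$. She independently draws one target list at level $k$ and one decoy list at each level $j>k$. Her utility is $\tau_k$ for every listed product and $-1$ for all other products. If $j$ is the largest level at which one of her lists meets $\cS$, then $\phi_{\cS,\lambda}=\min\{\tau_j,\lambda\tau_k\}$. If no list meets $\cS$, then $\phi_{\cS,\lambda}=0$.

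\emph{Yes case.} At every level, offer the products of a perfect labeling. Every target list meets this line. A decoy list meets it only if the label of $z$ is marked, which has probability $1/D$. Hence a class-$k$ customer has $\phi_{\cS,1}=\tau_k$ with probability at least $1-K/D$. Since $K/H\le\rho$, we get $G(\cS,1)\ge(1-K/D)K/H\ge K/H-\delta$.

\emph{No case.} Fix a line $\cS$. Let $c_k$ and $h_k$ be the probabilities that it meets a target list and a decoy list at level $k$. We claim that
\begin{equation}\label{eq:hit}
c_k\le h_k+1/D.
\end{equation}
Call $v$ \emph{covered} if some $(k,v,\alpha)$ is offered, and give each covered $v$ one such label. For $z\in\mathcal Z$, let $c(z)$ be the fraction of its edges that lead to covered vertices. By regularity, $\E c(z)=c_k$. Let $n(z)$ be the number of distinct values $\pi_\omega(\alpha)$ over edges $\omega=(v,z)$ and offered products $(k,v,\alpha)$. The best label for $z$ satisfies at least a fraction $c(z)/n(z)$ of its edges, where $0/0=0$. Therefore $\E[c(z)/n(z)]\le\sigma$. Given $z$, the decoy list meets $\cS$ with probability
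\[
1-(1-1/D)^{n(z)}\ \ge\ c(z)\bigl(1-e^{-n(z)/D}\bigr)\ \ge\ c(z)-D\,c(z)/n(z).
\]
Taking expectations proves \eqref{eq:hit}.

Put $\mu_j=h_j\prod_{i>j}(1-h_i)$, so that $\sum_j\mu_j\le1$. By independence and \eqref{eq:hit}, the mean of $\phi_{\cS,\lambda}$ in class $k$ is
\[
c_k\prod_{i>k}(1-h_i)\min\{\tau_k,\lambda\tau_k\}+\sum_{j>k}\mu_j\min\{\tau_j,\lambda\tau_k\}
\le\frac\rho D+\sum_{j\ge k}\mu_j\min\{\tau_j,\lambda\tau_k\}.
\]
Averaging over classes gives
\[
G(\cS,\lambda)\le\delta+\frac1H\sum_j\mu_j\sum_{k\le j}\min\{\tau_j/\tau_k,\lambda\}.
\]
In the inner sum, bound the terms with $k>j-J$ by $\lambda$ and the others by $\tau_j/\tau_k$. That sum is then at most $J\lambda+M$. Thus $G(\cS,\lambda)-\lambda J/H\le M/H+\delta$ for all $\lambda\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Let $a=\max_\tau R_\epsilon(\cA_\tau)$. Fix $\cS$ and $\lambda$, and put $T=G(\cS,\lambda)$. We must show that $T-\kappa\lambda\epsilon\le a\,C(\rho,\kappa)$. We may assume $T>\lambda\epsilon$.

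Take $1\le\tau\le\tau'$. A customer with $r_{\cS}\ge\tau$ finds her chosen product in $\cA_\tau$, so $w_{\cA_\tau}\ge w_{\cS}$. For such a customer, Lemma~\ref{lem:basic}(a) gives
\[
\phi_{\cA_\tau,\lambda\tau/\tau'}\ge\tau\min\{1,\lambda w_{\cS}/\tau'\}\ge\frac{\tau\,\phi_{\cS,\lambda}}{\max\{r_{\cS},\tau'\}}.
\]
Hence, by \eqref{eq:dual},
\begin{equation}\label{eq:floor}
a\ge\tau\left(\E\left[\frac{\phi_{\cS,\lambda}\Ind\{r_{\cS}\ge\tau\}}{\max\{r_{\cS},\tau'\}}\right]-\frac{\lambda\epsilon}{\tau'}\right).
\end{equation}
Let $r:(0,T]\to[1,\rho]$ be a nonincreasing step function that takes each price $x$ on an interval of length $\E[\phi_{\cS,\lambda}\Ind\{r_{\cS}=x\}]$. These lengths sum to $T$, because $\phi_{\cS,\lambda}=0$ when $r_{\cS}=0$. For $t\in(\lambda\epsilon,T]$, take $\tau=r(t)$ and $\tau'=r(t-\lambda\epsilon)$. The expectation in \eqref{eq:floor} is at least
\[
\int_0^t\frac{ds}{\max\{r(s),\tau'\}}=\int_0^{t-\lambda\epsilon}\frac{ds}{r(s)}+\frac{\lambda\epsilon}{\tau'}.
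\]
It follows that
\begin{equation}\label{eq:master}
a\ge r(t)\int_0^{t-\lambda\epsilon}\frac{ds}{r(s)}\qquad(\lambda\epsilon<t\le T).
\end{equation}

In particular, $a>0$. Put $d=\lambda\epsilon/a$, $s^*=T/a-1-d$, and $g(t)=\rho/r(at)\in[1,\rho]$. Then \eqref{eq:master} says that $g(t)\ge\int_0^{t-d}g$ for $d<t\le T/a$. Suppose that $s^*\ge0$, and let $f(s)=g(s+1+d)$ on $[-d,s^*]$. We have $f\ge1$ and, for $0\le s\le s^*$,
\[
f(s)\ge\int_0^{s+1}g\ge1+\int_0^sf(t-d)\,dt.
\]
Start from $f\ge1$ and substitute repeatedly into this inequality. This shows that $f$ dominates every partial sum of the series for $\Exp_d$. Thus $\Exp_d(s^*)\le f(s^*)\le\rho$, and so $s^*\le\Log_d(\rho)$. The last inequality is trivial if $s^*<0$. In both cases,
\[
T-\kappa\lambda\epsilon=a\bigl(1+s^*-(\kappa-1)d\bigr)\le a\,C(\rho,\kappa).
\]

\emph{Part (b).} It suffices to find a ladder in Lemma~\ref{lem:ladder} with
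\begin{equation}\label{eq:laddergap}
K-\kappa J>cM.
\end{equation}
Indeed, take a small rational $\delta$ and any rational radius $\epsilon\in[J/H,J/H+\delta]$. In the Yes case, $V_{\kappa\epsilon}\ge(K-\kappa J)/H-(1+\kappa)\delta>c(M/H+\delta)$. A $(c,\kappa)$-approximation then returns a line with $R_\epsilon>M/H+\delta$. No such line exists in the No case, so evaluating the returned line distinguishes the cases.

Since $c<C(\rho,\kappa)$, there is a $d\ge0$ such that $T=1+d+\Log_d(\rho)$ satisfies $T-\kappa d>c$. Let $g(t)=\Exp_d(t-1-d)$ on $[0,T]$. This function is nondecreasing from $1$ to $\rho$, and
\[
\int_0^{t-d}g\le g(t)\qquad(d\le t\le T).
\]
For $t\le1+d$ this holds because $g=1$ there. For larger $t$ it is an equality, by \eqref{eq:delay}.

For small $\Delta>0$, put $K=\lfloor T/\Delta\rfloor$, $J=\lceil d/\Delta\rceil$, and $\tau_k=\rho/g(k\Delta)$. For $J<k\le K$, monotonicity gives
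\[
\Delta\sum_{j\le k-J}g(j\Delta)\le\int_0^{(k-J)\Delta}g+\Delta g(k\Delta)\le(1+\Delta)g(k\Delta).
\]
Thus $\Delta M\le1+\Delta$, while $\Delta(K-\kappa J)\to T-\kappa d>c$ as $\Delta\to0$. So \eqref{eq:laddergap} holds for small $\Delta$. Because $M$ is continuous in the prices, it still holds after the prices are rounded down to multiples of $1/n$ for a large integer $n$. \qed

\subsection{Proof of Proposition~\ref{prop:values}}

For $s\ge0$ we have $\Exp_d(s)\ge1+s$, with equality if $s\le d$. Hence $\sup_d\Log_d(\rho)=\rho-1$ and $C(\rho,1)=\rho$.

Taking $d=0$ gives $C(\rho,\kappa)\ge1+\ln\rho$. For $d>0$, let $f(s)=e^{s/(1+d)}$. Then $f\le1$ on $s\le0$, and $f'(s)\le f(s-d)$ because $\ln(1+d)\ge d/(1+d)$. Comparing with \eqref{eq:delay} on successive intervals of length $d$ gives $f\le\Exp_d$. Hence $\Log_d(\rho)\le(1+d)\ln\rho$, which proves the second claim.

For the asymptotics, let $s=\Log_d(\rho)$. Each term of the series is at most $\rho$, so $s-(j-1)d\le(j!\rho)^{1/j}$ for all $j\ge1$. Combining $j=m$ and $j=m+1$ gives
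\[
s-(\kappa-1)d\le(m+1-\kappa)(m!\rho)^{1/m}+(\kappa-m)\bigl((m+1)!\rho\bigr)^{1/(m+1)}.
\]
Conversely, $\Exp_d(md)=\sum_{j=0}^m(m+1-j)^jd^j/j!$ is a polynomial in $d$ with leading term $d^m/m!$. The value of $d$ at which it equals $\rho$ is asymptotic to $(m!\rho)^{1/m}$. This value gives $C(\rho,\kappa)\ge1+(m+1-\kappa)d$. \qed

\subsection{Proofs of Corollaries~\ref{cor:welfare} and~\ref{cor:nominal}}

A welfare-maximizing line $\cS$ has $w_{\cS}=w_{\cA}$ almost surely. For any line $\cS'$, Lemma~\ref{lem:basic}(a) gives $\phi_{\cS,\lambda/\rho}\ge\min\{1,\lambda w_{\cS'}/\rho\}\ge\phi_{\cS',\lambda}/\rho$. By \eqref{eq:dual}, $R_\epsilon(\cS)\ge R_\epsilon(\cS')/\rho$. For hardness, take $K=2$, $J=1$, and $(\tau_1,\tau_2)=(\rho,1)$. Then $M=1/\rho$, and \eqref{eq:laddergap} holds for $\kappa=1$ and every $c<\rho$.

For the nominal problem, Theorem~\ref{thm:main}(a) with $\epsilon=0$ and $\kappa\ge1+\ln\rho$ gives the upper bound. For $c<1+\ln\rho$, take $d=0$ in the proof of Theorem~\ref{thm:main}(b). The ladder then has $J=0$, so the argument applies with $\epsilon=0$. \qed

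\subsection{Proof of Proposition~\ref{prop:random}}

Suppose that a customer pays $x>0$ under some line. By the tie rule, she strictly prefers that product to the outside option. For every $\tau\le x$, she therefore buys from $\cA_\tau$ and pays at least $\tau$. Under the random floor, her expected payment is at least $\E[\tau\Ind\{\tau\le x\}]=x/(1+\ln\rho)$. This holds for every utility vector and every line. Averaging over a lottery and over $P$, and then taking the infimum over $P$, proves the guarantee.

For hardness, let $c<1+\ln\rho$. Use the ladder with $J=0$ from Corollary~\ref{cor:nominal}, at radius $\epsilon=\delta$. In the Yes case, a lottery with ratio $c$ has robust revenue above $M/H+\delta$. Some line in its support then has nominal revenue above $M/H+\delta$. This is impossible in the No case, and it can be checked in polynomial time. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

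\emph{Upper bound.} Fix a template, $\epsilon$, and $\lambda$. Put $a=\max_{\xi\in\Xi}R^\xi_\epsilon$ and $v_s=\min\{\tau_{k(s)},\lambda u_s\}$. Consider a nonempty group of levels whose prices lie in $[\tau,\gamma\tau]$. Let $b$ be its total capacity share, and let $T$ be its contribution to $G^{\pl}(\lambda)$. Set $\xi_k=1/b$ on the group and $\xi_k=0$ elsewhere.

By Lemma~\ref{lem:basic}(a), the dual integrand at multiplier $\lambda/\gamma$ is at least $\gamma^{-1}$ times the largest $v_s$ of an active slot. For a fixed type and $x\ge0$, let $Y\le1$ be the total weight of the group's slots with $v_s>x$. Since $\beta_s\ge y_s$, one of these slots is active with probability at least $1-e^{-Y/b}\ge(1-e^{-1/b})Y$. Integrating over $x$ and averaging over types gives
\[
\gamma a\ge(1-e^{-1/b})T-\lambda\epsilon.
\]
By convexity, $e^{1/b}-1\ge(e-1)/b$. Therefore $T\le(\gamma a+\lambda\epsilon)(1+b/(e-1))$.

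For an integer $j\ge1$, split the levels into at most $j$ such groups with $\gamma=\rho^{1/j}$. The shares sum to one, so
\[
G^{\pl}(\lambda)\le\Bigl(j+\frac1{e-1}\Bigr)\bigl(\rho^{1/j}a+\lambda\epsilon\bigr).
\]
If $\kappa\ge j+\frac1{e-1}$ or $\epsilon=0$, then \eqref{eq:Gamma} holds with $c=(j+\frac1{e-1})\rho^{1/j}$. Taking $j=m$ gives the stated upper bound. Taking $j=1$ gives both bounds of $2\rho$.

\emph{Lower bound.} Let $m=\lfloor\kappa-\frac1{e-1}\rfloor$, which is zero exactly when $\kappa<e/(e-1)$. Take rationals $\gamma>1$ with $\gamma^m\le\rho$ and $t\in[1,e/(e-1))$. Index the levels and the types by $0,\ldots,m$, and give level $i$ the price $\gamma^i$. Put $t_j=1$ for $j<m$ and $t_m=t$. Type $j$ has probability $t_j\gamma^{-j}/H$, where $H$ is the normalizing constant. It has one slot at each level $i\le j$, with utility $\gamma^j$ and intensity $1$. The slot at level $j$ has weight $1$, and the others have weight $0$. Choose $b_m$ so close to $1$ that $t(1-e^{-1/b_m})\le1$, and let $\epsilon=1/H$.

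Taking $\lambda=1$ gives $HR^{\pl}_{\kappa\epsilon}\ge m+t-\kappa$. For $\xi\in\Xi$, put $\mu_i=(1-e^{-\xi_i})\prod_{l<i}e^{-\xi_l}$. Conditioning on the lowest active level gives
\[
HG^\xi(\lambda)=\sum_{i=0}^m\mu_i\sum_{j\ge i}t_j\min\{\gamma^{i-j},\lambda\}.
\]
For $i<m$, the inner sum is at most $\lambda+t/(\gamma-1)$. Since $\xi_m\le1/b_m$, the term $i=m$ is at most $\mu_mt\lambda\le(1-\sum_{i<m}\mu_i)\lambda$. Thus $HR^\xi_\epsilon\le t/(\gamma-1)$, and $R^\xi_\epsilon=0$ if $m=0$. Let $t$ increase to $e/(e-1)$. For $m=0$ we obtain $\Gamma=\infty$. For $m\ge1$, letting $\gamma$ increase to $\rho^{1/m}$ gives the stated lower bound.

\emph{Nominal bound.} Let $a=\max_{\xi\in\Xi}R_0^\xi$. Let $Y_k$ be the expected total weight at level $k$, and put $Y(\tau)=\sum_{\tau_k\ge\tau}Y_k$. Then $R_0^{\pl}=Y(1)+\int_1^\rho Y(\tau)\,d\tau$. Suppose that $\xi\in\Xi$ vanishes on the levels priced below $\tau$. A customer with an active slot then pays at least $\tau$. By concavity, she has an active slot with probability at least $\sum_sy_s(1-e^{-\xi_{k(s)}})$. Hence
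\begin{equation}\label{eq:cover}
a\ge\tau\sum_{\tau_k\ge\tau}Y_k(1-e^{-\xi_k}).
\end{equation}
Taking $\xi_k=1$ on the remaining levels gives $Y(\tau)\le\frac e{e-1}\,a/\tau$. It follows that
\[
\sum_{\tau_k\ge\tau}Y_k\sqrt{\tau_k/\tau}=Y(\tau)+\int_\tau^\infty\frac{Y(x)}{2\sqrt{x\tau}}\,dx\le\frac{2e}{e-1}\cdot\frac a\tau.
\]
Next put $B(\tau)=\sum_{\tau_k\ge\tau}b_k\sqrt{\tau/\tau_k}$, and take $\xi_k=\sqrt{\tau/\tau_k}/B(\tau)$ on those levels. Using $e^{-x}\le1/(ex)$ in \eqref{eq:cover}, we obtain
\[
\tau Y(\tau)\le a\Bigl(1+\frac{2B(\tau)}{e-1}\Bigr).
\]
This is trivial if no level has price at least $\tau$. Finally, $B(1)+\int_1^\rho B(\tau)\,d\tau/\tau=\sum_kb_k(2-\tau_k^{-1/2})\le2$. Therefore $R_0^{\pl}\le a(1+\ln\rho+\frac4{e-1})$. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}

Let $b=\min_kb_k$. We use four constants, chosen in the following order. First take a small $\eta\in(0,1)$. Next take a large integer $D\ge4/(b\eta)$ such that all $D\beta_s$ and $Dy_s$ are integers, and let $\bar n$ be the largest value of $D\sum_s\beta_s$ over the types. Then take a large $B$, and finally a small $\sigma$. Start from a Label Cover instance as in Lemma~\ref{lem:lc}.

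\emph{Construction.} Choose positive integers $m_k$ proportional to $b_k$. A \emph{site} at level $k$ is a triple $(k,j,v)$ with $1\le j\le m_k$ and $v\in\cV$. Each site carries one product for each label $\alpha\in\Sigma$, at price $\tau_k$. The bound $p$ is the number of sites.

For each type, give slot $s$ exactly $D\beta_s$ \emph{probes}, each with a fixed color in $\{0,\ldots,D\}$. Of these probes, $Dy_s$ have nonzero colors and the rest have color $0$. No nonzero color is used twice within a type. This is possible because $y_s\le\beta_s$ and $\sum_sy_s\le1$.

A customer independently draws a type, a uniform $z\in\mathcal Z$, and a uniform coloring $\chi:\Sigma'\to\{0,\ldots,D\}$. Each probe of each slot $s$ then independently draws a uniform edge $\omega=(v,z)$ at $z$ and a uniform $j\le m_{k(s)}$. It \emph{lists} those products $\alpha$ at the site $(k(s),j,v)$ for which $\chi(\pi_\omega(\alpha))$ equals its color. The customer's utility for a product is the largest $u_s$ among the slots with a probe that lists it. Unlisted products have utility $-1$.

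Given a line $\cS$, call a probe active if it lists an offered product, and call a slot active if one of its probes is active. By Lemma~\ref{lem:basic}(b), $\phi_{\cS,\lambda}$ equals the dual integrand of the set of active slots. It always lies in $[0,\rho]$.

\emph{Yes case.} At each site, offer the product given by a perfect labeling. This line has $p$ products. The active probes are exactly those whose color is the color that $\chi$ gives to the label of $z$. So slot $s$ is the only active slot with probability at least $Dy_s/(D+1)$. Hence $G(\cS,\lambda)\ge G^{\pl}(\lambda)-\rho/(D+1)$.

\emph{No case.} Fix $\cS$ with $|\cS|\le p$. The \emph{load} of a site is the number of products offered there. If $\bar\ell_k$ is the mean load at level $k$, then $\sum_kb_k\bar\ell_k=|\cS|/p\le1$.

\emph{Step 1: bounded loads.} By regularity, the site of each probe is uniform within its level. By Markov's inequality, the probability that some probe visits a site of load above $B$ is at most $\bar n/(bB)$. Delete from $\cS$ all products at such sites. This changes $G$ by at most $\rho\bar n/(bB)$. From now on, all loads are at most $B$.

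\emph{Step 2: independent probes.} For a probe with edge $\omega$, let $\Pi$ be the set of values $\pi_\omega(\alpha)$ over the products $\alpha$ offered at its site. The probe is active exactly when $\chi$ gives its color to an element of $\Pi$.

Fix a type and two of its probes, with sets $\Pi$ and $\Pi'$. We claim that $\Pi\cap\Pi'\ne\emptyset$ with probability at most $B^2\sigma$. To see this, label each $v$ by drawing $j$ as the first probe would and choosing a uniform offered label at that site. Independently, label each $z$ by running the second probe from $z$ and choosing a uniform element of $\Pi'$. Use an arbitrary label when a set is empty. The expected fraction of satisfied edges is at least $\mathbb P(\Pi\cap\Pi'\ne\emptyset)/B^2$, and it is at most $\sigma$. This proves the claim.

Thus, except with probability $\bar n^2B^2\sigma$, the sets $\Pi$ of a customer's probes are pairwise disjoint. This event does not depend on $\chi$, and on it the probes read disjoint parts of $\chi$. We may therefore give each probe its own independent coloring, which changes $G$ by at most $\rho\bar n^2B^2\sigma$.

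After this change, the probes are independent given $z$ and the type. A probe at level $k$ is active with a probability $q_k(z)$ that does not depend on its color, slot, or type. By the union bound, $q_k(z)\le\ell_k(z)/D$, where $\ell_k(z)$ is the mean load of its site given $z$.

\emph{Step 3: capacity holds for most $z$.} We can write $\sum_kb_k\ell_k(z)=\E[f(v)\mid z]$, where $f(v)\in[0,B]$ is the mean load of the sites with vertex $v$. Since $\E f\le1$, Lemma~\ref{lem:lc} and Chebyshev's inequality show that
\begin{equation}\label{eq:local}
\sum_kb_k\ell_k(z)\le1+\eta
\end{equation}
except with probability $B^2\sigma/\eta^2$.

Fix $z$ satisfying \eqref{eq:local}. Then $q_k(z)\le2/(bD)\le\eta/2$, so
\[
\xi_k:=-D\ln(1-q_k(z))\le\frac{Dq_k(z)}{1-q_k(z)}\le(1+\eta)\ell_k(z).
\]
Given $z$, the slots are active independently, with probabilities
\[
1-(1-q_{k(s)}(z))^{D\beta_s}=1-\exp(-\xi_{k(s)}\beta_s).
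\]
The conditional mean of the dual integrand is therefore $G^\xi(\lambda)$. The vector $\xi'=\xi/(1+\eta)^2$ lies in $\Xi$. Since $1-e^{-\theta x}\ge\theta(1-e^{-x})$ for $0\le\theta\le1$, Lemma~\ref{lem:basic}(c) gives
\[
G^\xi(\lambda)\le(1+\eta)^2G^{\xi'}(\lambda)\le G^{\xi'}(\lambda)+3\eta\rho.
\]

Combining the three steps, the original line satisfies, for every $\lambda\ge0$,
\[
G(\cS,\lambda)\le\max_{\xi\in\Xi}G^\xi(\lambda)+\rho\Bigl(3\eta+\frac{\bar n}{bB}+\bar n^2B^2\sigma+\frac{B^2\sigma}{\eta^2}\Bigr).
\]
Choosing $\eta$, $D$, $B$, and $\sigma$ in this order makes the errors in both cases at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:card}}

\emph{Part (a).} Enumeration is exact, and it takes polynomial time when $p<\rho/\eta^3$. Assume from now on that $p\ge\rho/\eta^3$. By \eqref{eq:dual}, robust revenue is nondecreasing and positively homogeneous in the prices. So rounding the prices down never raises a robust revenue, and it lowers each by a factor of at most $1+\eta$. We work with the rounded prices.

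\emph{The relaxation.} A feasible line gives a solution of \eqref{eq:lp}: pad its indicator vector to total mass $p$, and let $y$ record each customer's choice. By Lemma~\ref{lem:basic}(a), the value of this solution is at least $G(\cS,\lambda)$. Hence $L\ge V_{\kappa\epsilon/\theta}$, and there is nothing to prove if $L=0$.

Form a template from $(x,y)$. Its levels are the $K$ bands, with $b_k=X_k/p$, and its types are the $N$ customers. Customer $n$ has a slot for each product $i$ with $x_i>0$ and $u_{ni}>0$. This slot has utility $u_{ni}$, intensity $x_i$, and weight $y_{ni}$. Then $R^{\pl}_{\kappa\epsilon/\theta}\ge L$. By \eqref{eq:Gamma} and Lemma~\ref{lem:basic}, there are $\xi\in\Xi$ and $\lambda\in\Lambda$ with
\begin{equation}\label{eq:good}
G^\xi(\lambda)-\lambda\epsilon/\theta\ge L/\Gamma.
\end{equation}
Here $G^\xi(\lambda)$ is the mean of $G(\cdot,\lambda)$ when each product $i$ of band $k$ is offered independently with probability $1-e^{-\xi_kx_i}$.

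\emph{The grid.} If $\xi_k=0$, put $t_k=0$. Otherwise, let $t_k$ be the largest number of the form $p(1-\eta)^j$ that is at most $(1-\eta)\xi_kX_k$. Then $\sum_kt_k\le(1-\eta)p$ and $t_k\ge(1-\eta)^2\xi_kX_k$. The corresponding $q_i$ lies between $(1-\eta)^3(1-e^{-\xi_kx_i})$ and $1-e^{-\xi_kx_i}$, so Lemma~\ref{lem:basic}(c) applies. Now reset to zero every $t_k$ below $\eta L/(2K\rho^2)$. This changes the random line with probability at most $\eta L/(2\rho^2)$. We obtain a vector $t$ that PBR examines, and for it
\[
\E[G(\widetilde{\cS},\lambda)]\ge(1-\eta)^3G^\xi(\lambda)-\frac{\eta L}{2\rho}.
\]

\emph{Overflow.} Fix a customer and order the products by her utility, breaking ties in a fixed way. Let $\psi=\min\{1,\lambda w_{\widetilde{\cS}}\}$. By Lemma~\ref{lem:basic}(a), $\psi\le\phi_{\widetilde{\cS},\lambda}\le\rho\psi$. Condition on the first offered product in her order, which determines $\psi$. The number of other offered products is then a sum of independent indicators with mean at most $(1-\eta)p$. By Chebyshev's inequality, it reaches $p$ with probability at most $1/(\eta^2p)\le\eta/\rho$. Thus
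\[
\E\bigl[\phi_{\widetilde{\cS},\lambda}\Ind\{|\widetilde{\cS}|>p\}\bigr]\le\eta\,\E[\psi]\le\eta\,\E[\phi_{\widetilde{\cS},\lambda}].
\]
The line $\cS$ found for $(t,\lambda)$ therefore has $G(\cS,\lambda)\ge\theta G^\xi(\lambda)-\eta L/(2\rho)$. By \eqref{eq:good} and the bound $\Gamma\le2\rho$ of Proposition~\ref{prop:gap},
\[
R_\epsilon(\cS)\ge\frac{\theta L}\Gamma-\frac{\eta L}{2\rho}\ge\frac{\theta-\eta}\Gamma\,V_{\kappa\epsilon/\theta}.
\]
Choose $\eta$ so small that $\theta>\eta$ and $(1+\eta)/(\theta-\eta)\le1+\delta$. Then $1/\theta\le1+\delta$ as well, and the guarantee follows for the original prices.

\emph{Running time.} The number $K$ of bands is bounded by a constant. The number $L$ is a positive rational of polynomial length, so $\mathcal G$ has polynomial size. By Lemma~\ref{lem:basic}(b), $\phi$ is a difference of two maxima over the offered alternatives. The expectation of such a maximum times $\Ind\{|\widetilde{\cS}|\le p\}$ can be computed exactly: condition on the maximizer, and find the distribution of the number of other offered products by dynamic programming. We can therefore fix the products one at a time without lowering $\E[G(\widetilde{\cS},\lambda)\Ind\{|\widetilde{\cS}|\le p\}]$. If the final set is infeasible, this expectation is zero and we use the empty line.

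\emph{Part (b).} If $c<\Gamma$, some template and rational radius satisfy $R^{\pl}_{\kappa\epsilon}>ca$, where $a=\max_{\xi\in\Xi}R^\xi_\epsilon$. For $c\ge1$ this is the definition of $\Gamma$. For $c<1$, use one type with one slot, $\beta=y=1$, and $\epsilon=0$. Choose $\delta>0$ with $R^{\pl}_{\kappa\epsilon}-\delta>c(a+2\delta)$, and apply Proposition~\ref{prop:reduction}. In the Yes case, a $(c,\kappa)$-approximation returns a line with $R_\epsilon>a+2\delta$. In the No case, every feasible line has $R_\epsilon\le a+\delta$. Evaluating the returned line distinguishes the cases.

With $\epsilon=0$ throughout, both arguments apply to $\Gamma_0(\rho)$. \qed

\subsection{Proof of Corollary~\ref{cor:card}}

The lower bounds for the robust problem follow from Theorem~\ref{thm:card}(b) and Proposition~\ref{prop:gap}, because $m+\frac e{e-1}-\kappa>0$. For the upper bound, $\kappa-\frac1{e-1}$ is irrational. We can thus choose a rational $\kappa'<\kappa$ with the same value of $m$, and apply Theorem~\ref{thm:card}(a) at $\kappa'$ with $(1+\delta)\kappa'\le\kappa$.

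The nominal threshold equals $\Gamma_0(\rho)$ by Theorem~\ref{thm:card}. Proposition~\ref{prop:gap} bounds it from above. Corollary~\ref{cor:nominal} bounds it from below, since $p=A$ is allowed. \qed

\end{document}
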